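# PTAS for Minimum Cost Multi-covering in Planar and Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minimum Cost Multi-covering (MCMC) problem, $n$ clients and $m$ servers lie in a metric space, and each server receives one disk centered at it. Every client $c$ must lie in at least $k(c)$ disks, and the sum of the $\alpha$-th powers of the radii is to be minimized, for a constant $\alpha>0$. Huang, Feng, Wang and Xu found a PTAS for Euclidean space of fixed dimension. For shortest path distances in planar graphs or among polygonal obstacles, only constant factors were known. We give a deterministic PTAS, for arbitrary demands, in these metrics and in all edge-weighted graphs that exclude a fixed minor.

We also identify the geometric property that makes such a scheme possible, namely an approximate Helly property of disks. On its own it yields a quasi-polynomial time approximation scheme. Together with efficiently computable sparse covers with constant parameters, it yields a PTAS. If a class of metrics lacks the property, then MCMC is APX-hard on metrics that embed, with arbitrarily small distortion, in the $\ell_\infty$ product of a member of the class with itself.

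## 1 Introduction

We consider the Minimum Cost Multi-covering (MCMC) problem in a metric space with distance function $d$. The input consists of a set $C$ of $n$ *clients*, a set $S$ of $m$ *servers*, and *demands* $k:C\to\{1,\dots,m\}$. A radius assignment $\gamma:S\to\mathbb R_{\ge0}$ is a *disk $k$-cover* if every client $c$ has at least $k(c)$ servers $s$ with $d(s,c)\le\gamma(s)$. We seek a disk $k$-cover minimizing $\mathrm{Cost}(\gamma)=\sum_s\gamma(s)^\alpha$, where $\alpha>0$ is a constant. The optimal cost is denoted by $OPT$.

The problem models the energy needed for fault-tolerant wireless coverage. Its main difficulty is that a server owns only one disk, so the disks that count toward a demand must have distinct centers. Distances among obstacles were one of the stated motivations for studying it outside Euclidean space [6]. This leads to the question addressed here: which metrics admit an approximation scheme for arbitrary demands?

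### 1.1 Related Works

For $k\equiv1$, the problem is NP-hard in the plane when $\alpha>1$ [1, 3], and it has a PTAS in fixed dimension [1, 2]. Single coverage needs little geometry. Bandyapadhyay and Varadarajan [9] gave a quasi-polynomial scheme for $k\equiv 1$ in every metric. Recently, Grandoni, Gupta and Yadav [10] gave a PTAS in every metric for the related minimum sum of radii clustering problem.

For larger demands, Abu-Affash *et al.* [4] and Bar-Yehuda and Rawitz [5] obtained ratios linear in the largest demand. Bhowmick, Varadarajan and Xue [7] obtained a constant ratio in fixed dimension. Bhowmick, Inamdar and Varadarajan [6] did so in every metric, with ratio $2\cdot108^\alpha$ for uniform demands. To our knowledge, no approximation scheme for unbounded demands was known in planar graph metrics.

The closest work is the PTAS of Huang, Feng, Wang and Xu [8] for Euclidean space of fixed dimension. It replaces disks by unions of sub-boxes. For each sub-box, a dynamic program records how often larger disks cover it and how many of its servers they reserve. Conflicting reservations are resolved afterwards and paid for by a charging scheme.

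### 1.2 Our Contributions and Main Ideas

The method of [8] needs every box to split into a constant number of sub-boxes, inside which servers are interchangeable. This already fails for a star. In a graph metric, a region may contain arbitrarily many well-separated servers and clients, and large demands may force arbitrarily many of these servers to have large disks. We can then neither count the disks by location nor guess them.

Our approach has two steps. The first removes all conflicts between scales. We build a hierarchy of client clusters and assign each server–client *pair* to a single level. Clusters choose radii independently, and each server keeps the largest radius chosen for it. From [8] we take the ideas of rounding a disk to small cells and of passing a coverage count down a tree. No reservation of servers is needed.

The second step treats one cluster. We compute a short list of radius assignments such that every assignment is matched, at all clients simultaneously, by a listed one of almost the same cost. Here the only geometric input, apart from the hierarchy, is a bound on the following configurations (see [12]).

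**Definition 1.** A *$\delta$-comatching* of length $\ell$ is a sequence of pairs of points $(p_1,q_1),\dots,(p_\ell,q_\ell)$ such that, for some radius $r>0$,
$$d(p_i,q_j)\le r\quad(i\ne j),\qquad d(p_i,q_i)>(1+\delta)r .$$
A class of metric spaces has *bounded comatchings* if, for every $\delta>0$, the lengths of the $\delta$-comatchings in its members are bounded.

This condition is equivalent to an approximate Helly property of disks (Section 4). Our main result is the following.

**Theorem 1.1.** *Fix $\alpha,\epsilon>0$ and a graph $H$. There is a deterministic polynomial time $(1+\epsilon)$-approximation for MCMC, with arbitrary demands, in the shortest path metric of a given edge-weighted $H$-minor-free graph. The same holds for geodesic distance in a planar polygonal domain with holes.*

It is a case of a more general theorem. Sparse covers are defined in Section 2.

**Theorem 1.2.** *Fix $\alpha,\epsilon>0$ and a class $\mathcal M$ with bounded comatchings. MCMC in members of $\mathcal M$ has a deterministic $(1+\epsilon)$-approximation running in quasi-polynomial time. The time is polynomial if $(\sigma,D)$-covers with constant $\sigma$ and $D$ can be computed in polynomial time at every scale.*

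The hypothesis is also necessary, once one product is allowed. Give $M\times M$ the maximum of the two coordinate distances. Let $\mathcal M^2_\xi$ be the class of finite metrics that embed in $M\times M$, for some $M\in\mathcal M$, with distortion at most $1+\xi$ after scaling.

**Theorem 1.3.** *Fix $\alpha>0$ and any class $\mathcal M$ of metric spaces.*

*(a) If $\mathcal M$ has bounded comatchings, then for every $\epsilon>0$ there is $\xi>0$ such that MCMC on $\mathcal M^2_\xi$ has a quasi-polynomial time $(1+\epsilon)$-approximation.*

*(b) Otherwise, there is $\epsilon>0$ such that, for every $\xi>0$, approximating MCMC on $\mathcal M^2_\xi$ within $1+\epsilon$ is NP-hard.*

Our exponents are large, and we do not improve the running time of [8] in Euclidean space. We leave open whether bounded comatchings alone give polynomial time.

## 2 Preliminaries

We work in $V=S\cup C$, where distinct points may be at distance zero. Operations on real numbers have unit cost. A *disk* is a pair $B=(p,r)$, also viewed as the set $\{x\in V:d(p,x)\le r\}$, and $\lambda B$ denotes $(p,\lambda r)$. The intersection of an empty family of disks is $V$. We fix $\delta\le1/4$, depending only on $\alpha$ and $\epsilon$, with $1/\delta$ an integer.

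A *$(\sigma,D)$-cover at scale $R$* is a family of subsets of $V$, each of diameter at most $\sigma R$, such that every disk of radius $R$ lies in some member and every point lies in at most $D$ members. We assume $\sigma\ge2$ and $D$ integral. We use three known results.

**Fact 2.1.**

1. *Every finite metric $V$ has $(O(\log|V|),O(\log|V|))$-covers at every scale, computable in polynomial time* [13].
2. *Edge-weighted $H$-minor-free graphs have $(6,D)$-covers at every scale, computable in polynomial time, where $D$ depends only on $H$* ([11, Theorem 1.7 and Lemma 1.8]; see also [14]).
3. *In such a graph, suppose that $r>0$, that $d(p_j,q_i)\le r$ for all $1\le j<i\le\ell$, and that $d(p_i,q_i)>(1+\delta)r$ for all $i\le \ell$. Then $\ell\le2^{(|H|/\delta)^{O(|H|)}}$* [11, Theorem 1.2].

**Scales.** Let $\rho$ be the largest distance from a client $c$ to its $k(c)$-th nearest server. Then $\rho^\alpha\le OPT\le m\rho^\alpha$, so optimal radii are at most $m^{1/\alpha}\rho$. We may assume $\rho>0$. Put
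$$g=8\sigma D^2/\delta,\qquad \Gamma=2g\,\delta^{-1/\alpha},\qquad \Lambda=\Gamma^{1/\delta}.$$
For a shift $u\in\{0,\dots,1/\delta-1\}$ and every integer $j$, let
$$R_j=\tfrac12(\delta/m)^{1/\alpha}\rho\,\Gamma^{-u}\Lambda^j,\qquad T_j=R_j/g .$$
Since $\Lambda\ge g^2\ge g/\delta$, we have
$$R_{j-1}\le\delta T_j. \tag{2.1}$$
Let $J$ be the least positive integer with $T_J\ge m^{1/\alpha}\rho$. Then $J=O(1+\log m)$.

**Candidate forests.** For each $u$ and each $v\in\{1,\dots,D^2/\delta\}$ we build a forest of *clusters*. The clusters of each level $j\in\{-1,\dots,J\}$ partition $C$. In every cluster we fix one client as its *representative*. The clusters of level $-1$ are singletons.

For $j\ge0$, take an ordered $(\sigma,D)$-cover at scale $R_j/(2\sigma)$, the same for all $v$. The *label* of $x\in V$ is the first member $Y$ with $d(x,V\setminus Y)>4vT_j$. It exists because $4vT_j\le R_j/(2\sigma)$. We merge the level-$(j-1)$ clusters whose representatives have the same label, and make them the children of the resulting level-$j$ cluster. By induction, a level-$j$ cluster has diameter at most $R_j/2+2R_{j-1}\le R_j$. Threshold rounding of this kind is standard [15], and shifted radius thresholds also appear in [10].

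For a cluster $A$ of level $j\ge0$, define
$$S(A)=\{s\in S:d(s,A)\le T_j\}.$$
These sets grow along every path toward a root. Also, $d(s,q)\le2R_j$ for all $s\in S(A)$ and $q\in A$.

**Lemma 2.2.** *For every server $s$ and level $j\ge0$, at most $D$ level-$j$ clusters $A$ have $s\in S(A)$. For fixed $u$, the average of this number over $v$ is at most $1+\delta$.*

*Proof.* By (2.1), each such cluster has a child whose representative is within $2T_j$ of $s$. It therefore suffices to count the labels of points in the disk $(s,2T_j)$. Any such label $Y$ has $d(s,V\setminus Y)>4vT_j-2T_j>0$, so it contains $s$. Hence there are at most $D$ labels.

For a member $Y\ni s$, the condition $d(x,V\setminus Y)>4vT_j$ has the same truth value throughout the disk unless
$$4vT_j\in\big[\,d(s,V\setminus Y)-2T_j,\ d(s,V\setminus Y)+2T_j\big).$$
This happens for at most one $v$. So all but at most $D$ values of $v$ give a single label, and the average is at most $1+D\cdot D/(D^2/\delta)=1+\delta$. ∎

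### 2.1 Overview of Our Approach

1. We define *layered covers* on a candidate forest and show that they approximate disk $k$-covers (Section 3).
2. From a bound on comatchings, we obtain a few sets that approximately certify how often each point is covered by a family of disks (Section 4).
3. We use these sets to build a short list of radius assignments for each cluster (Section 5).
4. We select one assignment from each list by dynamic programming (Section 6).

Section 7 proves the converse result.

## 3 Layered Covers and Their Realization

Fix a candidate forest and a cluster $A$ of level $j\ge1$. A *local assignment* of $A$ is a map $\gamma:S(A)\to\mathbb R_{\ge0}$, with cost $\sum_{s\in S(A)}\gamma(s)^\alpha$. For a client $q$ in a child $U$ of $A$, let
$$\mathrm{cov}(\gamma,q)=\big|\{s\in S(A)\setminus S(U):d(s,q)\le\gamma(s)\}\big| .$$
Every server counted here satisfies $d(s,q)>T_{j-1}$.

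Let $A_j(c)$ be the level-$j$ cluster containing the client $c$. For $j\ge1$, let $\pi_j(c)$ be the representative of $A_{j-2}(c)$. By (2.1),
$$\pi_j(c)\in A_{j-1}(c),\qquad d(c,\pi_j(c))\le\delta T_{j-1}. \tag{3.1}$$

**Definition 2.** A *layered cover* consists of a local assignment $\gamma_A$ for every cluster $A$ of positive level, such that every client $c$ satisfies
$$|S(A_0(c))|+\sum_{j=1}^J\mathrm{cov}\big(\gamma_{A_j(c)},\pi_j(c)\big)\ge k(c). \tag{3.2}$$
Its cost is $\sum_A\mathrm{Cost}(\gamma_A)$.

Different clusters need not agree on the radius of a server.

**Lemma 3.1.** *A layered cover of cost $Z$ can be converted in polynomial time to a disk $k$-cover of cost at most $(1+\delta)^\alpha Z+\delta\,OPT$.*

*Proof.* Give each server $s$ the largest of the radii $2R_0$ and $(1+\delta)\gamma_A(s)$, over all $A$ with $s\in S(A)$. The cost bound follows from $m(2R_0)^\alpha\le\delta\rho^\alpha$.

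Fix a client $c$. All servers of $S(A_0(c))$ cover it. A server counted in term $j$ of (3.2) has $\gamma_{A_j(c)}(s)\ge d(s,\pi_j(c))>T_{j-1}$, so it covers $c$ by (3.1). The sets $S(A_0(c))$ and $S(A_j(c))\setminus S(A_{j-1}(c))$, $j\ge1$, are pairwise disjoint. Hence no server is counted twice. ∎

**Lemma 3.2.** *Some candidate forest has a layered cover of cost at most $(1+\delta)^{1+\alpha}(1+4\delta)\,OPT$.*

*Proof.* Let $\gamma^*$ be an optimal disk $k$-cover. For $A$ of level $j\ge1$ and $s\in S(A)$, put
$$\gamma_A(s)=\begin{cases}\min\{(1+\delta)\gamma^*(s),\,2R_j\}&\text{if }\gamma^*(s)>T_{j-1},\\0&\text{otherwise.}\end{cases}$$

Suppose that $s$ covers $c$ under $\gamma^*$. Since $\gamma^*(s)\le T_J$, there is a least $j\ge0$ with $s\in S(A_j(c))$. If $j=0$, the first term of (3.2) counts $s$. Otherwise $\gamma^*(s)\ge d(s,c)>T_{j-1}$. By (3.1), $d(s,\pi_j(c))$ is at most $(1+\delta)\gamma^*(s)$, and it is also at most $2R_j$. So term $j$ counts $s$. This proves (3.2).

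We now average the cost over the forests. Fix a server with $r=\gamma^*(s)>0$, and define the integer $i$ by $T_{i-1}<r\le T_i$. By Lemma 2.2, the contribution of this server, averaged over $v$, is at most
$$(1+\delta)^{1+\alpha}r^\alpha\sum_{j\le i}\min\{1,\,2gT_j/r\}^\alpha .$$
Recall that $(2g/\Gamma)^\alpha=\delta$. The terms of the sum are bounded as follows.

- The term $j=i$ is at most $1$.
- The term $j=i-1$ is at most $\delta$ unless $r\le\Gamma T_{i-1}$. The latter holds for exactly one of the $1/\delta$ shifts $u$, so the average of this term is at most $2\delta$.
- For $l\ge1$, the term $j=i-1-l$ is at most $(2g/\Lambda^l)^\alpha\le\delta^l$.

Thus the sum has average at most $1+4\delta$. Summing over the servers proves the lemma. ∎

## 4 The Approximate Helly Property

In Sections 4–6, $L$ is an upper bound on the length of a $\delta$-comatching in $V$. Put
$$\lambda=(1+\delta)^3,\qquad h=2+(L+1)^3\lceil\log_{1+\delta}(2/\delta)\rceil .$$

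**Definition 3.** A *basis* of a family $\mathcal B$ of disks is a subfamily $\mathcal F$ of at most $h$ disks such that $\bigcap\mathcal F\subseteq\lambda B$ for every $B\in\mathcal B$.

Long comatchings obstruct such subfamilies. If $(p_i,r)$ is omitted from the disks of a comatching, then the intersection of the others contains $q_i$, which lies outside $(p_i,(1+\delta)r)$. The next lemma shows that there is no other obstruction. Kluk *et al.* [12] related comatchings to furthest neighbor coresets in planar metrics, and the first part of our proof is a statement of that kind. We prove it for every metric, using duality and a leave-one-out count in the style of Clarkson [16].

**Lemma 4.1.** *Every finite family of disks has a basis.*

*Proof.* We first prove the following claim. For all $P\subseteq V$ and $r>0$, there is $F\subseteq P$ with $|F|\le(L+1)^3$ such that any point within $r$ of all of $F$ is within $(1+\delta)^2r$ of all of $P$.

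Let $Q$ be the set of points $q$ for which some $p(q)\in P$ has $d(p(q),q)>(1+\delta)^2r$. We may assume $Q\neq\emptyset$. Call two points *far* if their distance exceeds $(1+\delta)r$, and put $\theta=(L+1)^{-2}$.

For every distribution on $Q$, some $p\in P$ is far from a random point with probability at least $\theta$. Suppose not, and draw $q_1,\dots,q_{L+1}$ independently. By a union bound, with positive probability no $p(q_i)$ is far from any $q_j$ with $j\ne i$. The pairs $(p(q_i),q_i)$ then form a $\delta$-comatching of radius $(1+\delta)r$ and length $L+1$, which is impossible. By the minimax theorem, there is therefore a distribution $\mu$ on $P$ such that each $q\in Q$ is far from a $\mu$-random point with probability at least $\theta$.

Suppose the claim fails. Then every set of at most $\ell=(L+1)^3$ points of $P$ is within $r$ of a single point of $Q$. Draw $p_1,\dots,p_\ell$ independently from $\mu$. Call $i$ *exposed* if some point of $Q$ is far from $p_i$ and within $r$ of every $p_j$ with $j\ne i$. Conditioning on these $p_j$ shows that $i$ is exposed with probability at least $\theta$. So some outcome has at least $\ell\theta=L+1$ exposed indices. With their witnesses they form a $\delta$-comatching of radius $r$. This contradiction proves the claim.

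Now take a nonempty family of disks, and let $B_0$ have the smallest radius $r_0$. Call a disk *large* if its radius is at least $2r_0/\delta$. If a large disk is disjoint from $B_0$, these two disks form a basis. Otherwise $B_0\subseteq(1+\delta)B$ for every large $B$.

Split the remaining disks into at most $\lceil\log_{1+\delta}(2/\delta)\rceil$ classes, each with radii in an interval $[r/(1+\delta),r)$. Apply the claim to the centers of each class, with its value of $r$. The selected disks, together with $B_0$, form a basis. ∎

The next lemma gives a collection of sets whose size does not depend on the number of disks. Its proof adapts the double sampling argument for $\varepsilon$-nets [17].

**Lemma 4.2.** *Let $\mathcal B$ be a finite family of disks and let $0<\eta\le1$. There is a collection of $(h/\eta)^{O(h)}$ sets, each an intersection of at most $h$ disks $\lambda B$ with $B\in\mathcal B$, with the following property. Every $q\in V$ lies in a set $G$ of the collection such that $G\subseteq\lambda^2B$ for all but at most $\eta|\mathcal B|$ of the disks $B\in\mathcal B$ containing $q$.*

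*Proof.* If $\mathcal B$ is empty, take $\{V\}$. Otherwise draw two independent sequences $Z=(B_1,\dots,B_z)$ and $Z'=(B'_1,\dots,B'_z)$ of independent uniform disks from $\mathcal B$, where $z\ge8/\eta$.

For each $q$, choose by a fixed rule a basis of $\{\lambda B_i:q\in\lambda B_i\}$, and let $G(q)$ be its intersection. Then $q\in G(q)$, and there are at most $(z+1)^h$ different sets $G(q)$. Call $B\in\mathcal B$ *bad for $q$* if $q\in B$ and $G(q)\not\subseteq\lambda^2B$. Say that $Z$ *fails* if some $q$ has more than $\eta|\mathcal B|$ bad disks. It suffices to show that $Z$ fails with probability less than $1$.

Suppose that $Z$ fails, and fix such a point $q$. By Chebyshev's inequality, with probability at least $1/2$, at least $\eta z/2$ entries of $Z'$ are bad for $q$. Let $G=G(q)$, and let $G'$ be the intersection of a basis of the entries of $Z'$ that contain $q$. Then $q\in G'$. Consider
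$$W(G,G')=\{B\in\mathcal B: G'\subseteq\lambda B,\ G\not\subseteq\lambda^2B\}.$$
Every bad entry of $Z'$ belongs to this set. No entry of $Z$ does, because $G'\subseteq\lambda B_i$ implies $q\in\lambda B_i$, and hence $G\subseteq\lambda^2B_i$.

Let $E$ be the event that some $W(G,G')$ contains no entry of $Z$ and at least $\eta z/2$ entries of $Z'$. Here $G'$ ranges over intersections of at most $h$ of the $2z$ entries, and $G$ over intersections of at most $h$ of their $\lambda$-expansions. We have shown that $\Pr[Z\text{ fails}]\le2\Pr[E]$.

Condition on the unordered pairs $\{B_i,B'_i\}$. This fixes the at most $(2z+1)^{2h}$ choices of $(G,G')$, and the pairs are oriented by independent fair coins. A fixed choice can witness $E$ only if at least $\eta z/2$ pairs have exactly one member in $W(G,G')$ and all these pairs put that member in $Z'$. Therefore
$$\Pr[Z\text{ fails}]\le2(2z+1)^{2h}\,2^{-\eta z/2}.$$
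This is less than $1$ for a suitable $z=O((h/\eta)\log(h/\eta))$. ∎

## 5 Candidate Lists and Peeling

This section proves the central lemma. The constants in the exponents $O(1)$ below depend only on $\alpha$, $\delta$ and $L$.

**Lemma 5.1.** *For each cluster $A$ of level $j\ge1$, a list $\mathcal L(A)$ of local assignments can be computed in time $(n+m)^{(\sigma D)^{O(1)}}$ with the following property. For every local assignment $\gamma$ of $A$, some $\gamma'\in\mathcal L(A)$ satisfies*
$$\mathrm{cov}(\gamma',q)\ge\mathrm{cov}(\gamma,q)\ \text{ for all }q\in A,\qquad \mathrm{Cost}(\gamma')\le\lambda^{2\alpha}(\lambda^\alpha+\delta)\,\mathrm{Cost}(\gamma).$$

### 5.1 The List Construction Algorithm

Put
$$\eta=\frac{\delta}{4h^2D(2g\Lambda)^\alpha}.$$
Order the children of $A$ arbitrarily. For a possibly empty interval $I$ of consecutive children, let
$$X_I=S(A)\setminus\bigcup_{U\in I}S(U).$$
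A *core* is a nonempty intersection of $A$ with at most $h$ disks centered at servers. A *test* is a pair $(I,G)$ of an interval and a core. Its *value* under a local assignment $\gamma$ is the number of servers $s\in X_I$ whose disk $(s,\gamma(s))$ contains all of $G$. There are at most $(n^2+1)(mn+1)^h$ tests.

We only use radii $\gamma(s)\in\{0\}\cup\{d(s,q):q\in A\}$. Rounding a radius down to this set changes no test value. Let $\kappa=(1/\eta)^{O(h)}$ be the bound on the number of tests that arises in Section 5.3. The list $\mathcal L(A)$ contains:

1. every assignment with fewer than $1/\eta$ positive radii;
2. for every sequence of at most $\kappa$ tests and every sequence of targets in $\{0,\dots,m\}$, a cheapest assignment under which each test has at least its target value, if one exists.

In item 2, choosing a radius for a server adds a 0/1 vector to the vector of test values. We process the servers in order, keeping the cheapest way to reach each of the at most $(m+1)^\kappa$ vectors. The whole list is thus computed in time $(n+m)^{O(h\kappa+1/\eta)}$. Since $1/\eta=(\sigma D)^{O(1)}$, this is the claimed time bound.

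### 5.2 Creating Slack by Peeling

Fix a local assignment $\gamma$. Round its radii down as above, and set all radii that are at most $T_{j-1}$ to zero. This preserves $\mathrm{cov}(\gamma,\cdot)$ and leaves all radii at most $2R_j$. Let $\nu$ be the number of positive radii, so that $\mathrm{Cost}(\gamma)\ge\nu T_{j-1}^\alpha$.

If $\nu<1/\eta$, then $\gamma$ is in the list. Otherwise put $t=\lfloor\eta\nu\rfloor\ge\eta\nu/2$.

Lemma 4.2 loses some coverage, so we first create a surplus wherever that is possible. Raising coverage by enlarging the few disks that determine an intersection goes back to [7]. Repeating such a selection is the peeling technique of [18].

**Lemma 5.2.** *There are a local assignment $\gamma_1$ and a set of at most $2hD$ children of $A$, called heavy, with the following properties. The assignment $\gamma_1$ has at most $2\nu$ positive radii, and $\mathrm{Cost}(\gamma_1)\le(\lambda^\alpha+\delta)\mathrm{Cost}(\gamma)$. Every client $q$ in a child $U$ satisfies at least one of the following.*

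*(i) $\mathrm{cov}(\gamma_1,q)\ge\mathrm{cov}(\gamma,q)+t$.*

*(ii) $q$ lies in the $\gamma_1$-disk of every server in $X_I$, where $I=\{U\}$ if $U$ is heavy and $I=\emptyset$ otherwise.*

*Proof.* One *round* of peeling a server set takes a basis of the $\gamma$-disks of its remaining servers and removes the servers of that basis. Peel $X_\emptyset=S(A)$ for $2t$ rounds, which removes at most $2ht$ servers. Call a child $U$ heavy if $S(U)$ contains more than $t$ of them. By Lemma 2.2, there are at most $2hD$ heavy children. For each heavy $U$, start afresh from $X_{\{U\}}$ and peel it for $t$ rounds.

Let $\gamma_1(s)=2R_j$ if $s$ was removed in any of these processes, and $\gamma_1(s)=\lambda\gamma(s)$ otherwise. Then $\gamma_1\ge\gamma$, and every removed server covers all of $A$. The number of removed servers is at most $2ht+2h^2Dt\le4h^2D\eta\nu\le\nu$. Since $2R_j=2g\Lambda T_{j-1}$, their total cost is at most $\delta\nu T_{j-1}^\alpha$. This proves the bounds on the number of positive radii and on the cost.

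For $q\in U$, consider the peeling of $X_I$, with $I$ as in (ii). Suppose that, in some round, $q$ lies in every disk of the basis. Then $q$ lies in the $\lambda$-expansion of every disk remaining at the start of that round. All removed servers cover $q$ under $\gamma_1$, so (ii) holds.

Otherwise, every round removes a server whose $\gamma$-disk misses $q$. If $U$ is heavy, this gives $t$ such servers outside $S(U)$. If $U$ is not heavy, it gives $2t$ such servers, of which at most $t$ lie in $S(U)$. In both cases (i) holds. ∎

### 5.3 Correctness Analysis

*Proof of Lemma 5.1.* Let $\gamma_2=\lambda^2\gamma_1$. We select at most $\kappa$ tests and take their values under $\gamma_2$ as targets. The corresponding assignment $\gamma'\in\mathcal L(A)$ costs no more than $\gamma_2$, which gives the cost bound. It remains to select the tests so that the coverage bound follows.

*Clients of type (ii).* Let $I$ be empty or consist of one heavy child. Let $G_I$ be the intersection of $A$ with a basis of the $\gamma_1$-disks of $X_I$. If $G_I\ne\emptyset$, select the test $(I,G_I)$. Its value under $\gamma_2$ is $|X_I|$, so under $\gamma'$ every server of $X_I$ covers $G_I$.

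A client $q\in U$ of type (ii) lies in the corresponding $G_I$, and $S(A)\setminus S(U)\subseteq X_I$. Hence
$$\mathrm{cov}(\gamma',q)=|S(A)\setminus S(U)|\ge\mathrm{cov}(\gamma,q).$$

*Clients of type (i).* Call a server *active* if its $\gamma_1$-radius is positive. There are at most $2\nu\le4t/\eta$ active servers, and only they contribute to $\mathrm{cov}(\gamma_1,\cdot)$. Let the weight of a child $U$ be the number of active servers in $S(U)$. By Lemma 2.2, the total weight is at most $4Dt/\eta$.

Cut the children greedily into intervals. Each interval starts with the next unused child and is extended as long as its weight stays at most $t/2$. Thus every interval is a single child or has weight at most $t/2$. Two consecutive intervals weigh more than $t/2$ together, so there are at most $16D/\eta+1$ intervals.

For each of these intervals $I$, apply Lemma 4.2 with parameter $\eta/8$ to the $\gamma_1$-disks of the active servers in $X_I$. For each resulting set $G$ that meets $A$, select the test $(I,G\cap A)$.

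Let $q\in U\in I$ be of type (i). At most $t/2$ active servers lie in $S(A)\setminus S(U)$ but not in $X_I$, and there are none if $I=\{U\}$. So at least $\mathrm{cov}(\gamma,q)+t/2$ active servers of $X_I$ cover $q$ under $\gamma_1$. Lemma 4.2 gives a set $G\ni q$ that lies in the $\gamma_2$-disks of all but at most $(\eta/8)(4t/\eta)=t/2$ of them.

The test $(I,G\cap A)$ therefore has value at least $\mathrm{cov}(\gamma,q)$ under $\gamma_2$, and hence also under $\gamma'$. Every server counted in the latter value covers $q$ and lies outside $S(U)$. Thus $\mathrm{cov}(\gamma',q)\ge\mathrm{cov}(\gamma,q)$.

Since $1/\eta\ge4hD$, the number of selected tests is at most
$$\kappa=2hD+1+(16D/\eta+1)(8h/\eta)^{O(h)}=(1/\eta)^{O(h)}. \qquad ∎$$

## 6 Finding a Minimum Cost Layered Cover via Dynamic Programming

**Lemma 6.1.** *Given a candidate forest and its lists, a cheapest layered cover with $\gamma_A\in\mathcal L(A)$ for all $A$ can be found in time polynomial in $n$, $m$ and the total size of the lists.*

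*Proof.* A table entry is indexed by a cluster $A$ of level $j\ge0$, an integer $K\in\{0,\dots,m\}$, and an assignment $\beta$ from the list of the parent of $A$. For $c\in A$, put $x_\beta(c)=\mathrm{cov}(\beta,\pi_{j+1}(c))$. At a root we use a dummy $\beta=\bot$ with $x_\bot=0$. Since $\pi_{j+1}(c)$ depends only on $A_{j-1}(c)$, the function $x_\beta$ has a constant value $x_\beta(U)$ on each child $U$ of $A$.

Let $DP[A,K,\beta]$ be the least cost of listed assignments for the clusters of positive level in the subtree of $A$, such that every $c\in A$ satisfies
$$K+x_\beta(c)+|S(A_0(c))|+\sum_{i=1}^{j}\mathrm{cov}\big(\gamma_{A_i(c)},\pi_i(c)\big)\ge k(c).$$
For $j=0$, the entry is $0$ or $\infty$ and is checked directly. For $j\ge1$, the subtrees of the children are independent once $\gamma_A$ is chosen. Hence
$$DP[A,K,\beta]=\min_{\gamma\in\mathcal L(A)}\Big(\mathrm{Cost}(\gamma)+\sum_{U\text{ child of }A}DP\big[U,\min\{m,K+x_\beta(U)\},\gamma\big]\Big).$$
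Truncation at $m$ is harmless because $k(c)\le m$. The answer is the sum of $DP[A,0,\bot]$ over the roots, and the assignments are recovered by backtracking. ∎

*Proof of Theorem 1.2.* Run the dynamic program on each of the $D^2/\delta^2$ candidate forests, and apply Lemma 3.1 to the cheapest result.

To bound the cost, take the layered cover of Lemma 3.2 and replace each local assignment using Lemma 5.1. No term of (3.2) decreases, so the result is a layered cover made of listed assignments. The approximation ratio is therefore at most
$$(1+\delta)^{1+2\alpha}(1+4\delta)\,\lambda^{2\alpha}(\lambda^\alpha+\delta)+\delta .$$
This is at most $1+\epsilon$ when $\delta$ is small enough in terms of $\alpha$ and $\epsilon$. The class $\mathcal M$ supplies a constant $L$ for this $\delta$.

Apart from computing the covers, the running time is $(n+m)^{(\sigma D)^{O(1)}}$. It is polynomial for constant $\sigma$ and $D$, and quasi-polynomial with the covers of Fact 2.1(1). ∎

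*Proof of Theorem 1.1.* By Fact 2.1(3), $H$-minor-free metrics have bounded comatchings. Restricting the covers of Fact 2.1(2) to $V$ gives covers with constant parameters, so Theorem 1.2 applies.

For a polygonal domain, draw a shortest path between every two points of $V$ and overlay these paths, placing vertices at their endpoints, bends and crossings. The result is a plane graph of polynomial size that induces the geodesic metric on $V$. ∎

Theorem 1.2 also recovers the existence of a PTAS in the setting of [8]. In a $\delta$-comatching, the points $p_2,\dots,p_\ell$ are within $r$ of $q_1$ and pairwise more than $\delta r$ apart, so $\ell$ is bounded in fixed dimension. The disks of radius $2R$ around an $R$-net form the required cover.

## 7 Hardness from Long Comatchings

*Proof of Theorem 1.3.* (a) Take $\delta$ as in the proof of Theorem 1.2, and choose $\xi>0$ with $(1+\xi)^2\le1+\delta$. Under an embedding of distortion $1+\xi$, a $\delta$-comatching becomes a $\xi$-comatching in $M\times M$. The distance of each pair $(p_i,q_i)$ is attained in one of the two coordinates. The pairs for which it is attained in a given coordinate project to a $\xi$-comatching in $M$. So $\delta$-comatchings in $\mathcal M^2_\xi$ have bounded length. This single bound is all that the quasi-polynomial algorithm uses.

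(b) Fix $\delta>0$ for which $\mathcal M$ has arbitrarily long $\delta$-comatchings. We first obtain explicit comatchings that a reduction can write down.

Given $\xi$, take an integer $w\ge2(1+\xi)/(\xi\delta)$. Scale each comatching to radius $1$, and put $\hat d=\lceil wd\rceil/w$, which is again a metric. In a comatching of length at least three, all distances are at most $3$, so $\hat d$ takes values in a fixed finite set. Color each pair of indices $i<j$ by the $\hat d$-distances among $p_i,q_i,p_j,q_j$. By Ramsey's theorem and the pigeonhole principle, there are five rational constants such that arbitrarily long comatchings satisfy
$$\hat d(p_i,q_j)=\begin{cases}a&i<j,\\ f&i=j,\\ b&i>j,\end{cases}\qquad \hat d(p_i,p_j)=x,\quad \hat d(q_i,q_j)=y\quad(i\ne j).$$

Here $a,b\le1$ and $f>1+\delta$. The triangle inequality gives $x,y>\delta$ and $a,b\ge x/2$. All five constants thus exceed $\delta/2$, and the choice of $w$ gives $d\le\hat d\le(1+\xi)d$. Consequently, for every length, each subspace of the square of this explicit metric belongs to $\mathcal M^2_\xi$.

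We reduce from minimum vertex cover in cubic graphs, which is NP-hard to approximate within some absolute constant $1+\epsilon_0>1$ [19]. Given a cubic graph on $\{1,\dots,m\}$, use the explicit metric with indices $0,\dots,m+1$, and place the following points in its square:

- a server at $(p_i,p_i)$ for each vertex $i$;
- a client of demand $m-1$ at $(q_i,q_j)$ for each edge $ij$;
- a client of demand $m$ at $(q_0,q_{m+1})$.

Put $e=\max\{a,b\}$. The last client is at distance exactly $e$ from every server. The client of an edge $ij$ is at distance $f$ from servers $i$ and $j$, and at distance at most $e$ from the others. So an assignment is feasible exactly when all radii are at least $e$ and the servers of radius at least $f$ form a vertex cover. If $\tau$ is the minimum size of a vertex cover, then
$$OPT=me^\alpha+(f^\alpha-e^\alpha)\tau .$$

In a cubic graph $m\le2\tau$, and we have $f/e>1+\delta$. A $(1+\epsilon)$-approximate assignment therefore gives a vertex cover of size at most
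$$\Big(1+\epsilon+\frac{2\epsilon}{(1+\delta)^\alpha-1}\Big)\tau .$$
This is less than $(1+\epsilon_0)\tau$ for some $\epsilon>0$ that depends on $\alpha$ and $\delta$ but not on $\xi$. ∎

**Corollary 7.1.** *Fix $\alpha>0$ and assume $\mathrm P\ne\mathrm{NP}$. MCMC on the edge-weighted graphs of a minor-closed family has a PTAS if and only if the family excludes some graph.*

*Proof.* If the family excludes a graph, apply Theorem 1.1. Otherwise it realizes every finite metric. Finite metrics have unbounded comatchings: set $d(p_i,q_i)=2$ and all other distances to $1$. Theorem 1.3(b) then applies. ∎
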